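# Consistency of the spacings estimator in nested convex models: the special position of the star-shaped class

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximum spacing estimator is consistent over the convex distribution functions and over all distribution functions, but not over the intermediate class of star-shaped ones. We ask how far this phenomenon extends for convex models on $[0,1]$. First we prove a lower bound for every convex relaxation of the star-shape constraint, at every continuous star-shaped sampling distribution: if the estimator moves a fixed fraction $\tau$ of the empirical mass, its error is asymptotically at least $e^{-5/\tau}$. An example with uniform data shows that this is sharp for small $\tau$, apart from the constant in the exponent. Together with a result for submodels, the bound implies that, for uniform data, consistency changes at most twice along a chain of convex models through the star-shaped class. For general chains $(\mathcal F_t)_{0<t<1}$, the possible sets of $t$ giving consistency at the uniform distribution are exactly the $F_{\sigma\delta}$ sets.

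**Keywords** Convex model · Inconsistency · Lower bound · Maximum product of spacings · Shape constrained estimation

## 1 Introduction

The method of maximum spacings was introduced by Cheng and Amin (1983) and Ranneby (1984) for problems in which the ordinary likelihood is unbounded. It replaces the density at an observation by the probability of the interval between that observation and the preceding one. No dominating measure is needed, so a single criterion serves for every class of univariate distributions. It therefore makes sense to ask how the behavior of the estimator changes when the class grows.

One might expect consistency to hold for small classes and to be lost for good once the class becomes too large. Jongbloed (2009) showed that this is wrong. The estimator is consistent over the convex distribution functions, inconsistent over the star-shaped ones, and consistent again over all distribution functions. For uniform data, the star-shaped estimator converges to $x^{1+1/e}$. He restored consistency by smoothing the criterion.

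This example raises two questions. Can consistency also be restored by keeping the criterion and relaxing the constraint, in such a way that the constraint retains some effect on the estimate? And can consistency be lost and regained more often than in the example? We answer both for convex models on $[0,1]$. The answer to the first is no, and this restricts the answer to the second.

In Sect. 2 we fix notation, review earlier work and measure the effect of a constraint by the fraction $\tau$ of the empirical mass that the estimator moves. In Sect. 3 we consider convex models containing the star-shaped class, with a continuous star-shaped sampling distribution. We show that a fixed $\tau>0$ forces an asymptotic error of at least $e^{-5/\tau}$. For uniform data and small $\tau$, we construct a model in which the error is at most $e^{-1/(30\tau)}$.

In Sect. 4 we study increasing families of convex models and their consistency at the uniform distribution. If the family passes through the star-shaped class, its inconsistent members form an interval. So Jongbloed's pattern cannot be refined by inserting more convex models. Without that requirement the possible consistency sets are the $F_{\sigma\delta}$ sets. For instance, the estimator can be consistent precisely for the rational values of the index, or precisely for the irrational ones. Section 5 discusses the assumptions.

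## 2 Spacings estimation in a convex model

Let $\mathcal P$ be the set of probability measures on $[0,1]$, with the weak topology. We identify measures with their distribution functions, write $U$ for the uniform distribution, and write $\|\cdot\|$ for the supremum norm. Among the $F\in\mathcal P$ with $F(0)=0$, let $\mathcal C$ consist of those that are convex on $[0,1]$, and $\mathcal S$ of those for which $F(x)/x$ is nondecreasing on $(0,1]$. Then $\mathcal C\subset\mathcal S\subset\mathcal P$. The class $\mathcal S$ is the set of mixtures of the distribution functions
$$S_u(x)=x1\{x\ge u\},\qquad 0\le u\le1,$$
so it is convex and compact.

Let $0=x_0<x_1<\dots<x_n$ be the ordered values of a sample from a continuous $F_0\in\mathcal P$, with empirical distribution function $\mathbb F_n$. For a model $\mathcal F\subset\mathcal P$, put
$$W_i(F)=n\{F(x_i)-F(x_{i-1})\},\qquad \ell_n(F)=\frac1n\sum_{i=1}^n\log W_i(F),\qquad L_n(\mathcal F)=\sup_{F\in\mathcal F}\ell_n(F).\tag{1}$$
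A *maximum spacing (MSP) estimator* in $\mathcal F\ni F_0$ is any sequence $\hat F_n\in\mathcal F$ with $L_n(\mathcal F)-\ell_n(\hat F_n)\to^P0$. This includes exact maximizers when they exist. We call $\mathcal F$ *consistent at $F_0$* if every MSP estimator in it satisfies $\|\hat F_n-F_0\|\to^P0$. Fixed models are taken to be Borel sets, so that $L_n(\mathcal F)$ is measurable for the completed law of the sample. Statements about estimators may be read in outer probability.

Up to normalization, $\ell_n$ is criterion (6) of Jongbloed (2009). He leaves the right endpoint of the support free; we fix it to make the classes convex. On $[0,x_n]$ this multiplies his star-shaped estimator by $x_n$, which does not change its limit for uniform data.

The inconsistency of the ordinary maximum likelihood estimator of a star-shaped distribution is described in Barlow et al. (1972). Related failures appear in Boyles et al. (1985) and Maathuis and Wellner (2008). Consistency of spacings estimators has been proved for particular shape constraints by Shao and Hahn (1999) and Shao (2001), and for parametric models with spacings of growing order by Ekström et al. (2020). For the dependence on the model, the three classes of Jongbloed (2009) are the closest earlier result known to us.

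The unconstrained maximizer of $\ell_n$ has all $W_i=1$. We measure the departure from this fit by
$$\tau_n(F)=\frac1n\sum_{i=1}^n(1-W_i(F))_+.\tag{2}$$
This is the total variation distance between $F$ and $\mathbb F_n$ on the $\sigma$-field generated by the spacings $(x_{i-1},x_i]$. From $\sum W_i(F)\le n$ and Pinsker's inequality,
$$\|F-\mathbb F_n\|\le\tau_n(F)+\frac1n,\qquad \frac1n\sum|W_i(F)-1|\le2\tau_n(F),\qquad \ell_n(F)\le-2\tau_n(F)^2.\tag{3}$$

We need some standard facts on uniform spacings (cf. Darling 1953). Put $u_i=F_0(x_i)$ and $\xi_i=W_i(F_0)$, and let $\xi$ be standard exponential. The $\xi_i$ are distributed as independent copies of $\xi$ multiplied by a common factor tending to one. Hence $\max_i|u_i-i/n|\to^P0$. The averages of $\xi_i^2$, $\xi_i^{-1/2}$, $\log\xi_i$ and $\log^2\xi_i$ converge in probability to the corresponding expectations. In particular $\ell_n(F_0)\to^P-\gamma$, where $\gamma$ is Euler's constant.

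If $|h(v,z)-h(v',z')|\le C\{|z-z'|+(1+z)|v-v'|\}$, then Kolmogorov's maximal inequality gives
$$\sup_{0\le v\le1}\Big|\frac1n\sum_{i/n>v}h(i/n,\xi_i)-\int_v^1\mathrm Eh(y,\xi)\,dy\Big|\to^P0,\tag{4}$$
and $i/n$ may be replaced by $u_i$. Finally, $\log(1+z)\le3z^{1/3}$ and Hölder's inequality show that, with probability tending to one,
$$\frac1n\sum\log\Big(1+\frac{z_i}{\xi_i}\Big)\le6\Big(\frac1n\sum z_i\Big)^{1/3}\quad\text{for all }z_1,\dots,z_n\ge0.\tag{5}$$

For random vectors $W,w$ of length $n$, write $W\approx w$ if $n^{-1}\sum(1\wedge|W_i/w_i-1|)\to^P0$. On positive vectors this is an equivalence relation. The next lemma is a version of the convexity argument familiar from mixture models (Lindsay 1983; Pfanzagl 1988).

**Lemma 1** *Let $W=W(F_n)$ for random $F_n\in\mathcal P$, and let $w$ be a positive random vector.*

*(a) If $n^{-1}\sum W_i/w_i\le1+o_P(1)$ and $n^{-1}\sum\log(W_i/w_i)\ge-o_P(1)$, then $W\approx w$.*

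*(b) If $W\approx w$, $n^{-1}\sum w_i\to^P1$ and $n^{-1}\sum w_i^2=O_P(1)$, then $n^{-1}\sum|W_i-w_i|\to^P0$.*

*(c) For a convex model $\mathcal F\ni F_0$ there is a positive vector $W^*$ with*
$$\frac1n\sum\frac{W_i(F)}{W_i^*}\le1\quad\text{for all }F\in\mathcal F,\tag{6}$$
*such that $W(\hat F_n)\approx W^*$ for every MSP estimator in $\mathcal F$.*

*Proof* The function $r-1-\log r$ is nonnegative, and bounded away from zero outside each neighborhood of $1$. Under the conditions of (a), its average over the ratios $W_i/w_i$ tends to zero. This proves (a).

For (b), use $(w_i-W_i)_+\le w_i(1\wedge|W_i/w_i-1|)$, the Cauchy–Schwarz inequality and $\sum W_i\le n$.

For (c), let $W^*$ maximize $n^{-1}\sum\log w_i$ over the closure of $\{W(F):F\in\mathcal F\}$. This set is compact and convex, and contains the positive vector $(\xi_i)$. So $W^*$ is positive and the maximum equals $L_n(\mathcal F)$. Differentiating along the segment from $W^*$ to $W(F)$ gives (6), and then (a) applies. □

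The last inequality in (3) has an approximate converse.

**Lemma 2** *For every $\kappa>0$ there are $\epsilon,\tau\in(0,1)$ such that, with probability tending to one, every $F\in\mathcal P$ with $\tau_n(F)\le\tau$ satisfies $\ell_n((1-\epsilon)F+\epsilon F_0)\ge-\kappa$.*

*Proof* At most $n\tau/\epsilon$ indices have $W_i(F)<1-\epsilon$. At these indices the mixture has $W_i\ge\epsilon\xi_i$, and at the others it has $W_i\ge(1-\epsilon)^2$. Its criterion value is therefore at least
$$2\log(1-\epsilon)-(\tau/\epsilon)^{1/2}\Big(\frac1n\sum\log^2(\epsilon\xi_i)\Big)^{1/2}.$$
Choose first $\epsilon$ and then $\tau$ small. □

## 3 Relaxing the star-shape constraint

We now consider convex models containing $\mathcal S$. Our lower bound rests on the following observation. By (6), the estimator can give a spacing less than its empirical mass only if it gives extra mass to spacings further to the right. If the estimator is accurate, this extra mass must be balanced by deficits nearby, and these in turn need extra mass still further to the right. The process has to start at the right endpoint, where only the estimation error can start it.

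**Theorem 1** *Let $F_0\in\mathcal S$ be continuous, and let $\hat F_n$ be an MSP estimator in a convex model $\mathcal F\supset\mathcal S$. The model may depend on $n$ and on the data. Then, for all $\lambda>2$ and $\epsilon>0$,*
$$\Pr\Big(\sup_x\{F_0(x)-\hat F_n(x)\}\le\frac{e^{-\lambda}}\lambda\quad\text{and}\quad\tau_n(\hat F_n)>\frac3\lambda+\epsilon\Big)\to0.$$

*Proof* Put $\delta=e^{-\lambda}/\lambda$ and work on the event that $F_0-\hat F_n\le\delta$ everywhere. All $o_P(1)$ terms below are uniform in $i$ and $v$. With $W^*$ from Lemma 1, define
$$p_i=\big((W_i^*\wedge2)-1\big)_+,\qquad q_i=(1-W_i^*)_+,\qquad D_n(v)=1-u_n+\frac1n\sum_{j>nv}\xi_jp_j.$$
For $a\ge0$ and $b>0$ we have $|(a\wedge2)-(b\wedge2)|\le2(1\wedge|a/b-1|)$. So Lemma 1(c) gives
$$\rho_n:=\frac1n\sum\big|(W_i(\hat F_n)\wedge2)-(W_i^*\wedge2)\big|\to^P0.$$

The distribution function $F_0(x)1\{x\ge x_i\}$ is star-shaped. Inserting it in (6) yields
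$$\frac{u_i}{W_i^*}+\frac1n\sum_{j>i}\frac{\xi_j}{W_j^*}\le1=u_i+\frac1n\sum_{j>i}\xi_j+(1-u_n).$$
Since $1-W_i^*\le1/W_i^*-1$ and $1-1/W_j^*\le p_j$, we obtain $u_iq_i\le D_n(i/n)$. For the step function $\bar q(v)=q_{\lceil nv\rceil}$ this implies
$$v\,\bar q(v)\le D_n(v)+o_P(1).\tag{7}$$
On the other hand, $p_j-q_j=(W_j^*\wedge2)-1$, so
$$\frac1n\sum_{j>i}(p_j-q_j)\le\rho_n+\frac in-\hat F_n(x_i)\le\delta+o_P(1).\tag{8}$$

Let $s(v)=\lambda v-2$ and $s_j=s(j/n)$, and restrict $v$ to $[2/\lambda,1]$. There $s$ is increasing, with values in $[0,\lambda]$. Because $0\le p_j\le1$, we have $\xi_jp_j\le s_jp_j+(\xi_j-s_j)_+$. By (4),
$$\frac1n\sum_{j>nv}(\xi_j-s_j)_+=\int_v^1e^{-s(y)}\,dy+o_P(1).$$
Summation by parts and (8) give
$$\frac1n\sum_{j>nv}s_jp_j\le\int_v^1s(y)\bar q(y)\,dy+\lambda\delta+o_P(1).$$
Combining these bounds with (7), we find
$$D_n(v)\le e^{-\lambda}+o_P(1)+\int_v^1\Big\{\frac{s(y)}yD_n(y)+e^{-s(y)}\Big\}dy.\tag{9}$$

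The function $B(v)=ve^{-s(v)}$ has $-B'=(s+1)e^{-s}$, and hence
$$B(v)=e^{2-\lambda}+\int_v^1\Big\{\frac{s(y)}yB(y)+e^{-s(y)}\Big\}dy.$$
Outside an event of vanishing probability, the term $e^{-\lambda}+o_P(1)$ in (9) is less than $e^{2-\lambda}$. Subtracting, and using $0\le s(y)/y\le\lambda$, we get
$$(D_n-B)_+(v)\le\lambda\int_v^1(D_n-B)_+(y)\,dy.$$
Gronwall's inequality shows that $D_n\le B$ on $[2/\lambda,1]$. By (7), $\bar q\le e^{-s}+o_P(1)$ on this interval. Since $\bar q\le1$ everywhere,
$$\tau_n(\hat F_n)\le\rho_n+\int_0^1\bar q(v)\,dv\le\frac2\lambda+\int_{2/\lambda}^1e^{2-\lambda v}\,dv+o_P(1)\le\frac3\lambda+o_P(1).\qquad\square$$

Thus a convex relaxation is consistent only if its effect disappears, and in that case every larger model is consistent too.

**Corollary 1** *Let $F_0\in\mathcal S$ be continuous and let $\mathcal F\supset\mathcal S$ be a convex model. The following are equivalent:*

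*(a) some MSP estimator in $\mathcal F$ satisfies $\|\hat F_n-F_0\|\to^P0$;*

*(b) $L_n(\mathcal F)\to^P0$;*

*(c) every model containing $\mathcal F$, convex or not, is consistent at $F_0$.*

*Proof* Under (a), Theorem 1 gives $\tau_n(\hat F_n)\to^P0$, and Lemma 2 gives (b). Under (b), an MSP estimator in a larger model has $\ell_n(\hat F_n)\to^P0$, and (3) gives (c). Clearly (c) implies (a). □

As an example, take uniform data and the contamination model $(1-\epsilon)\mathcal S+\epsilon\mathcal P$, with $\epsilon<1$. Every $S\in\mathcal S$ satisfies $dS\ge x^{-1}S(x)\,dx$. So a member of the model within $(1-\epsilon)/4$ of $U$ dominates $(1-\epsilon)/4$ times Lebesgue measure on $[(1+\epsilon)/2,1]$. A positive fraction of its $W_i$ then exceed $2$, and $\tau_n$ cannot tend to zero. The model is therefore inconsistent at $U$, however close $\epsilon$ is to one.

Theorem 1 also covers soft constraints. Let $\mathrm{pen}\ge0$ be convex and vanish on $\mathcal S$. A maximizer $\hat F_n$ of $\ell_n-\mathrm{pen}$ maximizes $\ell_n$ over the data-dependent convex model $\{F:\mathrm{pen}(F)\le\mathrm{pen}(\hat F_n)\}$, which contains $\mathcal S$.

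The next theorem shows that the exponential relation in Theorem 1 cannot be improved.

**Theorem 2** *For every $\lambda\ge8$ there are a closed convex model $\mathcal F\supset\mathcal S$ and an $H\in\mathcal P$ with $\|H-U\|<e^{-\lambda}/\lambda$ such that, for uniform data, every MSP estimator in $\mathcal F$ satisfies*
$$\|\hat F_n-H\|\to^P0\qquad\text{and}\qquad\Pr\Big(\tau_n(\hat F_n)\ge\frac1{30\lambda}\Big)\to1.$$

*Proof* On $[0,1]$ define $s(x)=1+\lambda x$ and $d=e^{-s}/s$, and put $d_1=d(1)$. Let
$$g(x)=1+d_1-2\lambda d_1(1-\lambda x)_+,\qquad a=\frac{1+d}g,\qquad f=\frac1{as}.$$
These functions are positive and Lipschitz. Also $\int g=1$ and $g/f=s+e^{-s}>1$. Let $H$ have density $g$. Then $H(x)-x$ is a difference of two numbers in $[0,d_1]$, so $\|H-U\|\le d_1<e^{-\lambda}/\lambda$. Set
$$\mathcal R=\Big\{P\in\mathcal P:\ dP\ge f\,dx,\ \int a\,dP\le\int ag\,dx\Big\},\qquad\mathcal F=\operatorname{conv}(\mathcal S\cup\mathcal R).$$
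Both $\mathcal S$ and $\mathcal R$ are convex and compact, so $\mathcal F$ is too. We will show that $W(\hat F_n)\approx w$, where
$$w_i=f(x_i)\max\{s(x_i),\xi_i\}.$$

We first check the deterministic inequality
$$ua(u)+\int_u^1a(1-e^{-s})\,dx\le1,\qquad0\le u\le1.\tag{10}$$
Let $\Gamma(u)$ be the left side with $1+d$ in place of $a$. Then $\Gamma(1)=1+d_1$. Using $\lambda u=s-1$ and $e^{-s}=sd$,
$$\Gamma'=ud'+(1+d)e^{-s}=-(s-1/s)d+sd+de^{-s}\ge e^{-s}/s^2.$$
If $u\ge1/\lambda$, then $\Gamma(u)\le1+d_1$, which is the value of $g$ on $[u,1]$. If $u<1/\lambda$, integrating $\Gamma'$ over $[1/\lambda,2/\lambda]$ gives
$$\Gamma(u)\le1+d_1-\frac{e^{-3}}{9\lambda}\le1+d_1-2\lambda d_1=\min g,$$
because $2\lambda d_1\le e^{-\lambda}$ and $\lambda\ge8$. In both cases (10) follows.

Let $\phi_n=1/w_i$ on $(x_{i-1},x_i]$, and $\phi_n=0$ outside $(0,x_n]$. Then $\phi_n\le a+o_P(1)$ uniformly, and $\xi_i/w_i=a(x_i)\min\{\xi_i,s(x_i)\}$. By (4) and (10), $\int\phi_n\,dS_u\le1+o_P(1)$ uniformly in $u$. For $P\in\mathcal R$, split $dP$ into $f\,dx$ and the nonnegative measure $dP-f\,dx$. This gives, uniformly in $P$,
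$$\int\phi_n\,dP\le\int fa(1-e^{-s})\,dx+\int a(g-f)\,dx+o_P(1)=1+o_P(1),$$
since $ag-fae^{-s}=1$. Taking mixtures, we conclude that
$$\sup_{F\in\mathcal F}\frac1n\sum\frac{W_i(F)}{w_i}\le1+o_P(1).\tag{11}$$

Next, $f\,\mathrm E\max(s,\xi)=g$. So the measure $R_n$ with mass $\{w_i-f(x_i)\xi_i\}/n$ at $x_i$ converges weakly, in probability, to $dR=(g-f)\,dx$. Fix $\epsilon\in(0,1)$. Let $P_n$ be $f\,dx+(1-\epsilon)R_n$, completed to a probability measure by an atom at a point where $a$ is minimal. The mass of this atom tends to $\epsilon R[0,1]>0$, and
$$\int a\,dP_n\to^P\int ag\,dx-\epsilon\int(a-\min a)\,dR<\int ag\,dx.$$
With probability tending to one, therefore, $P_n\in\mathcal R$. By uniform continuity and positivity of $f$, also $W_i(P_n)\ge(1-\epsilon)w_i$ for all $i$. As $\epsilon$ is arbitrary,
$$L_n(\mathcal F)\ge\frac1n\sum\log w_i-o_P(1).\tag{12}$$

By (11), (12) and Lemma 1, $n^{-1}\sum|W_i(\hat F_n)-w_i|\to^P0$. Now (4) gives $\|\hat F_n-H\|\to^P0$ and
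$$\tau_n(\hat F_n)\to^P\int_0^1\mathrm E\big(1-f(x)\max\{s(x),\xi\}\big)_+\,dx.$$
For $x\le1/\lambda$ we have $1\le s\le2$ and $d\ge e^{-2}/2$. There the integrand is at least $(1-e^{-1})(d-d_1)/(1+d)>1/30$. □

To compare the two theorems, suppose that $\tau_n(\hat F_n)\ge\tau$ with probability tending to one. Theorem 1 with $\lambda=7/(2\tau)$ shows that $\Pr(\|\hat F_n-F_0\|>e^{-5/\tau})\to1$. For uniform data and $\tau\le1/240$, Theorem 2 provides such an estimator with limiting error below $e^{-1/(30\tau)}$.

## 4 (In)consistency along nested models

For uniform data, Corollary 1 has a counterpart for models contained in $\mathcal S$. In larger models consistency requires the largest possible limit of $L_n$. In smaller ones it requires the smallest.

**Theorem 3** *Let $F_0=U$, and let $\mathcal F$ be a convex model with $U\in\mathcal F\subset\mathcal S$. The following are equivalent:*

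*(a) some MSP estimator in $\mathcal F$ satisfies $\|\hat F_n-U\|\to^P0$;*

*(b) $L_n(\mathcal F)\to^P-\gamma$;*

*(c) every model $\mathcal F'$ with $U\in\mathcal F'\subset\mathcal F$ is consistent at $U$.*

*Proof* Assume (a). From $d\hat F_n\ge x^{-1}\hat F_n(x)\,dx$ and $0\le\hat F_n(x)\le x$ we get
$$\frac1n\sum(\xi_i-W_i(\hat F_n))_+\le\int_0^1\{1-\hat F_n(x)/x\}\,dx\to^P0.$$
Hence $n^{-1}\sum|W_i(\hat F_n)-\xi_i|\to^P0$. By (5), $\ell_n(\hat F_n)\le\ell_n(U)+o_P(1)$, which gives (b).

Under (b), the constant sequence $U$ is an MSP estimator in $\mathcal F$, and so is every MSP estimator $\hat F_n$ in $\mathcal F'$. Lemma 1(c) gives $W(\hat F_n)\approx W(U)$. Lemma 1(b) then gives $n^{-1}\sum|W_i(\hat F_n)-\xi_i|\to^P0$, and (c) follows. Clearly (c) implies (a). □

**Corollary 2** *Let $(\mathcal F_t)_{0<t<1}$ be an increasing family of convex models containing $U$, each of which contains $\mathcal S$ or is contained in it. The set of $t$ for which $\mathcal F_t$ is inconsistent at $U$ is an interval, possibly empty.*

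*Proof* Let $t'<t<t''$, with $\mathcal F_t$ consistent. If $\mathcal F_t\subset\mathcal S$, then $\mathcal F_{t'}$ is consistent by Theorem 3. Otherwise $\mathcal F_{t''}$ is consistent by Corollary 1. □

We now construct chains between $\mathcal C$ and $\mathcal P$ that behave very differently. Their members relax midpoint convexity on dyadic intervals. Constraints that survive a rescaling of the mass on an interval will give consistency, much as tail-free priors do in Bayesian estimation (Freedman 1963). Constraints with a fixed additive tolerance will give inconsistency. Three lemmas make this precise. We write $|P|$ for the total mass of a measure $P$.

Let $\mathcal J$ be a partition of $(0,1]$ into dyadic intervals $(l,r]$ of equal length, and let $M\ge2$. For $P\in\mathcal P$ and $J\in\mathcal J$, put $\rho_J=M\wedge\{F_0(J)/P(J)\}$, with $\rho_J=M$ if $P(J)=0$. Define $P^\circ\in\mathcal P$ on each $J$ as $\rho_JP$ plus the multiple of Lebesgue measure that makes $P^\circ(J)=F_0(J)$.

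**Lemma 3** *Let $\mathcal F$ be convex and let $F_0\in\mathcal F$ be continuous. Suppose that for every $M\ge2$ there are arbitrarily fine $\mathcal J$ such that, for each $P\in\mathcal F$, some $P'\in\mathcal F$ dominates the measure $(1-1/M)P^\circ$. Then $\mathcal F$ is consistent at $F_0$.*

*Proof* Fix $M$ and such a $\mathcal J$. Take $P=\hat F_n$ and $P''=(1-1/M)P'+P/M\in\mathcal F$. On $J$, the measure $P''$ dominates $r_JP$, where
$$r_J=(1-1/M)^2\rho_J+1/M\in[1/M,M].$$
Only boundedly many spacings meet more than one $J$. Hence
$$\ell_n(P'')-\ell_n(P)\ge\sum_J\mathbb F_n(J)\log r_J-O(1/n)=\sum_JF_0(J)\log r_J-o_P(1).$$
Let $V$ be the total variation distance between $P$ and $F_0$ on the partition formed by $\mathcal J$ and $\{0\}$. When $F_0(J)>0$, we have $\rho_J\ge F_0(J)/\{P(J)+F_0(J)/M\}$. Pinsker's inequality for $F_0$ and $(MP+F_0)/(M+1)$ therefore bounds the last sum below by
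$$V^2/2+2\log(1-1/M)-\log(1+1/M)\ge V^2/2-5/M.$$
It follows that $V^2\le10/M+o_P(1)$. Finally, $\|\hat F_n-F_0\|\le V+\max_JF_0(J)$. □

In the rest of this section a *cell* is a dyadic interval $I=(l,r]\subset(0,1/2]$, and $m$ denotes its midpoint.

**Lemma 4** *Let $F_0=U$ and $c\ge1$. There is $\sigma_c>0$ such that, with probability tending to one, $\tau_n(P)\ge\sigma_c$ for every $P\in\mathcal P$ satisfying*
$$P(l,m)\le cP[m,r]+1/n\quad\text{for all cells with length in }[1/n,2/n).\tag{13}$$

*Proof* Let $\nu=\lceil2c\rceil+1$. Count the cells in (13) that contain exactly $\nu+1$ observations, all in $(l,m)$. For large $n$, the expected count is at least a positive multiple of $n$. Moving one observation changes the count by at most two, so its variance is $O(n)$ by the Efron–Stein inequality.

We may assume $x_n>1/2$. Of the $\nu+1$ spacings starting in a counted cell, the first $\nu$ lie in $(l,m)$ and the last covers $[m,r]$. By (13), the sum of $|W_i(P)-1|$ over these spacings is at least $(\nu-c-1)/c\ge1$. Different cells contribute different spacings, so the second inequality in (3) completes the proof. □

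**Lemma 5** *Let $N$ be a subadditive, positively homogeneous function from finite measures to $[0,\infty]$ that depends only on the restriction to $(0,1/2]$. Let $\mathcal F=\{P\in\mathcal P:N(P)\le1\}$ contain $F_0=U$, and let $M,\kappa>0$. Suppose that, with probability tending to one along some sequence of sample sizes, there is $Q\in\mathcal P$ with*
$$N(Q)\le M\qquad\text{and}\qquad\ell_n(Q)\ge L_n(\mathcal F)+\kappa.$$
*Then there is $\alpha>0$ such that every MSP estimator in $\mathcal F$ satisfies $\Pr(\|\hat F_n-U\|>\alpha)\to1$ along this sequence.*

*Proof* For small $\alpha$, put $P=(1-\alpha)\hat F_n+\alpha Q$ and $\beta=\alpha M$. Then $N(P)\le1+\beta$, and concavity gives $\ell_n(P)\ge L_n(\mathcal F)+\alpha\kappa-o_P(1)$. On the event $\|\hat F_n-U\|\le\alpha$, the ratio $z=P(0,1/2]/P(1/2,1]$ is finite and at least $1-10\alpha$.

Multiply $P$ by $1-\beta$ on $(0,1/2]$ and by $1+\beta z$ on $(1/2,1]$. The result belongs to $\mathcal F$, and $\ell_n$ changes by at least
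$$\tfrac12\log(1-\beta)+\tfrac12\log(1+\beta-10\alpha\beta)-o_P(1)\ge-C\alpha^2-o_P(1),$$
where $C$ depends only on $M$. Choose $\alpha$ with $C\alpha<\kappa$. No member of $\mathcal F$ has a criterion value above $L_n(\mathcal F)$, so the probability of the event must tend to zero. □

Recall that an $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets. The rationals and the irrationals are both of this type. The next result is analogous to the Hahn–Sierpiński characterization of the sets on which a sequence of continuous functions converges (see Kechris 1995).

**Theorem 4** *(a) For every $F_{\sigma\delta}$ set $A\subset(0,1)$ there is an increasing family of closed convex models $\mathcal F_t\supset\mathcal C$, $0<t<1$, with the following properties. If $t\in A$, then $\mathcal F_t$ is consistent at each of its continuous members. If $t\notin A$, then no MSP estimator in $\mathcal F_t$ is consistent at $U$.*

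*(b) For every increasing family of models containing $U$, the set of $t$ for which $\mathcal F_t$ is consistent at $U$ is an $F_{\sigma\delta}$ set.*

*Proof* (a) Let $\mathcal I_k$ be the set of cells of length $h_k=2^{-k^2}$, $k\ge1$. For weights $b_k\in\{0\}\cup[1,\infty]$, with the convention $\infty\cdot0=0$, define
$$v_k(P)=\max_{I\in\mathcal I_k}\frac{(P(l,m)-P[m,r])_+}{h_k},\qquad N(P)=\sum_kb_kv_k(P).$$
Each $v_k$ is subadditive, positively homogeneous and lower semicontinuous, and vanishes on $\mathcal C$. So $\mathcal F(b)=\{P\in\mathcal P:N(P)\le1\}$ is closed and convex, contains $\mathcal C$, and grows when the weights decrease. We show that its consistency is decided by the condition
$$\{k:0<b_k\le M\}\ \text{is finite for every }M<\infty.\tag{14}$$

Suppose that (14) holds, and let $F_0\in\mathcal F(b)$ be continuous. We apply Lemma 3 with intervals of length $h_K/2$. Let $P\in\mathcal F(b)$. For $k\le K$, the intervals $(l,m]$ and $(m,r]$ are unions of members of $\mathcal J$, so $v_k(P^\circ)\le v_k(F_0)$. For $k>K$, each cell lies within one member of $\mathcal J$, so $v_k(P^\circ)\le Mv_k(P)$.

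Let $\chi_k$ be the indicator of the right halves of the cells in $\mathcal I_k$, and let $T$ be the measure with density
$$2M\sum_{k>K,\ b_k>0}v_k(P)\chi_k.$$
For a cell in $\mathcal I_k$, the $k$th term contributes $-Mv_k(P)h_k$ to $T(l,m)-T[m,r]$, and all other terms contribute zero. Hence $N(P^\circ+T)\le N(F_0)\le1$. Moreover,
$$|T|\le M/\inf\{b_k:k>K,\ b_k>0\},$$
which is at most $1/M$ for large $K$, by (14). So $P'=(P^\circ+T)/(1+|T|)$ meets the condition of Lemma 3, and $\mathcal F(b)$ is consistent at $F_0$.

Suppose next that $1\le b_k\le M$ for infinitely many $k$. Take uniform samples of sizes $n=1/h_k$ for these $k$. Lemma 4 and (3) give $L_n(\mathcal F(b))\le-2\sigma_1^2$ with probability tending to one. For a constant $C\ge2$, construct $Q\in\mathcal P$ in three steps.

1. Take the density equal to $C\wedge\xi_i^{-1}$ on the $i$th spacing and zero elsewhere. It has $W_i=1\wedge C\xi_i$, so the sum (2) is at most $1/C+o_P(1)$.
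2. Average this density over the dyadic intervals of length $h_{k+1}$. Each $W_i$ changes by at most $2Cnh_{k+1}=o(1)$.
3. On each dyadic interval $J\subset(0,1]$ of length $h_{k-1}/2$, add a constant density that brings the mass to $(1+1/C)U(J)$. Then divide by $1+1/C$.

Before the third step, the mass of $J$ is at most $\mathbb F_n(J)+1/n$. There are at most $2^{k^2}$ such intervals, and each has expected count $4^{k-1}$. By Chernoff's bound, the added densities are therefore all nonnegative with probability tending to one.

The density of $Q$ is at most $C+2$, so $v_k(Q)\le C$. The last two steps ensure that $v_j(Q)=0$ for $j\ne k$. Thus $N(Q)\le MC$, and $\tau_n(Q)\le3/C$ with probability tending to one. For large $C$, Lemma 2 gives a mixture of $Q$ and $U$ with $N\le MC$ and $\ell_n\ge-\sigma_1^2$. By Lemma 5, no MSP estimator in $\mathcal F(b)$ is consistent at $U$.

It remains to choose the weights. Write
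$$(0,1)\setminus A=\bigcup_{i\ge1}\bigcap_{j\ge1}O_{ij},$$
with open sets $O_{i1}\supset O_{i2}\supset\cdots$. List as $(i_k,j_k,O_k)$ all triples $(i,j,O)$ in which $O$ is a component interval of $O_{ij}$. Put $b_k(t)=\infty$ to the left of $O_k$, $b_k(t)=i_k$ on $O_k$, and $b_k(t)=0$ to its right. If the list is finite, set the remaining weights to zero. Then $\mathcal F_t=\mathcal F(b(t))$ increases with $t$. The value $i$ occurs infinitely often among the $b_k(t)$ if and only if $t\in\bigcap_jO_{ij}$. So (14) holds exactly when $t\in A$.

(b) Put $Y_n(t)=\exp L_n(\mathcal F_t)$. Define $Y_{ni}(t)$ in the same way from $\{F\in\mathcal F_t:\|F-U\|>1/i\}$, with value zero if this set is empty. Then $\mathcal F_t$ is consistent at $U$ if and only if, for every $i$, there is $j$ such that
$$\Pr\big(Y_{ni}(t)>e^{-1/j}Y_n(t)\big)\le1/i\quad\text{for all }n\ge j.\tag{15}$$
Sufficiency is immediate. If the condition fails for some $i$, then along a subsequence we can choose, with probability above $1/i$, elements further than $1/i$ from $U$ that maximize $\ell_n$ up to an error tending to zero. This gives an inconsistent MSP estimator.

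The variables $Y_n(t)$ and $Y_{ni}(t)$ are bounded and nondecreasing in $t$. Hence they are continuous in $L_1$ outside the countable set $Z$ of points at which one of their expectations jumps. Outside $Z$, the probability in (15) is lower semicontinuous in $t$. So (15) defines a relatively closed subset of $(0,1)\setminus Z$. The consistency set thus agrees outside $Z$ with an $F_{\sigma\delta}$ set. Adding or removing countably many points preserves this class of sets. □

The proof of Theorem 4 establishes inconsistency only along a subsequence of sample sizes. If the set of inconsistent models is countable, the error can be made to persist at all large sample sizes, as it does for $\mathcal S$.

**Theorem 5** *If $(0,1)\setminus A$ is countable, the family in Theorem 4(a) can be chosen with the following additional property. For each $t\notin A$ there is $\alpha_t>0$ such that, for uniform data, every MSP estimator in $\mathcal F_t$ satisfies $\Pr(\|\hat F_n-U\|>\alpha_t)\to1$.*

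*Proof* For $c\ge1$, let $\mathcal K_c$ be the closed convex cone of finite measures with $P(l,m)\le cP[m,r]$ for every cell. Put $\mathcal D_c=\mathcal K_c\cap\mathcal P$, which contains $\mathcal C$. If $P\in\mathcal D_c$ and $F_0\in\mathcal D_c$ is continuous, then $P^\circ\in\mathcal D_c$. Indeed, cells within one member of $\mathcal J$ inherit the inequality from $P$ and $U$, and larger cells inherit it from $F_0$. By Lemma 3, $\mathcal D_c$ is consistent at all its continuous members.

Fix $c<c'$ and take uniform data. For $P\in\mathcal D_c$, let $z$ be the fraction of spacings with $W_i(P)<1$. Together these have $P$-mass $z-\tau_n(P)$. Multiply $P$ on them by $1+\theta$, where $\theta=\sigma_c\wedge(c'/c-1)$, and normalize. The result lies in $\mathcal D_{c'}$. On the event in Lemma 4, the criterion increases by
$$z\log(1+\theta)-\log\{1+\theta(z-\tau_n(P))\}\ge\theta\sigma_c-\theta^2/2\ge\theta\sigma_c/2.$$
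With $\kappa=\theta\sigma_c/6$, we therefore have, with probability tending to one,
$$L_n(\mathcal D_{c'})\ge L_n(\mathcal D_c)+3\kappa.\tag{16}$$

For $\eta>0$, consider the closed convex model
$$\mathcal M=\{P+R\in\mathcal P:\ P\in\mathcal K_c,\ R\in\mathcal K_{c'},\ |R|\le\eta\},$$
which lies between $\mathcal D_c$ and $\mathcal D_{c'}$. It has the form required in Lemma 5, with
$$N(F)=\inf\{|R|/\eta:\ R\in\mathcal K_{c'},\ F-R\in\mathcal K_c\}.$$
A finite infimum is attained by compactness, and $R$ may be restricted to $(0,1/2]$. Note that $N\le1/\eta$ on $\mathcal D_{c'}$.

For $P+R\in\mathcal M$, the measure $\bar P=P+\eta^{1/2}U$ belongs to $\mathcal K_c$, has mass at most $1+\eta^{1/2}$, and satisfies
$$W_i(P+R)\le W_i(\bar P)\Big(1+\frac{W_i(R)}{\eta^{1/2}\xi_i}\Big).$$
By (5), with probability tending to one, $L_n(\mathcal M)\le L_n(\mathcal D_c)+\eta^{1/2}+6\eta^{1/6}$. Choose $\eta$ so that the last two terms sum to at most $\kappa$. By (16), Lemma 5 then applies to $\mathcal M$ along the full sequence of sample sizes.

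Finally, list the complement of $A$ as $t_1,t_2,\dots$, and put $c(t)=1+\sum_{t_j<t}2^{-j}$. For $t\in A$ take $\mathcal F_t=\mathcal D_{c(t)}$. For $t=t_j$ take the model $\mathcal M$ constructed from $c=c(t_j)$ and $c'=c(t_j)+2^{-j}$. □

## 5 Discussion

For uniform data, the maximal criterion value of a correctly specified model lies asymptotically between $-\gamma$ and $0$. A convex model comparable with $\mathcal S$ is consistent only at one of these two extremes. Either the estimator reproduces the true probabilities of the spacings, or it reproduces their empirical probabilities. These are the mechanisms behind the two consistent classes of Jongbloed (2009). Theorems 4 and 5 show that convexity and nesting alone do not bound the number of changes in consistency.

Convexity cannot be dropped from Theorem 1. For uniform data, Jongbloed's limit and (3) keep $L_n(\mathcal S)$ away from zero. On the other hand, $\mathcal D_c$ contains every distribution whose density varies by a factor of at most $c$. Lemma 2, applied to the density $C\wedge\xi_i^{-1}$ completed by a constant, shows that $L_n(\mathcal D_c)$ is asymptotically as close to zero as we wish when $c$ is large. For such $c$, an MSP estimator in $\mathcal S\cup\mathcal D_c$ lies in $\mathcal D_c$ with probability tending to one. It is then consistent, although $\tau_n\ge\sigma_c$.

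The proof of Theorem 1 uses star-shapedness only to ensure that the model contains the laws of $\max(X,u)$ for $X\sim F_0$. The theorem and Corollary 1 therefore also hold for the extension mentioned by Jongbloed (2009), in which one observes the maximum of a variable with unknown distribution and an independent variable with any known distribution on $[0,1]$, provided $F_0$ is continuous. Theorem 3, and hence Corollary 2, is proved only for uniform data. We have not determined the best constant between the values $1/30$ and $3$ in Theorems 2 and 1.
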